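# A short convergence proof for a Mann-type algorithm for bounded maximal monotone mappings with $J^{-1}A$ accretive

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a $q$-uniformly smooth and uniformly convex real Banach space with normalized duality mapping $J$. Let $A:E\to E^*$ be a bounded maximal monotone mapping which has a zero and for which $J^{-1}A$ is accretive. We give a short proof of the theorem of Camara, Sene and Djitte on the iteration
$$x_{n+1}=(1-\lambda_n\theta_n)x_n-\lambda_nJ^{-1}(Ax_n),\qquad \lambda_n,\theta_n\in(0,1).$$
The iterates are compared with two points that do not depend on $n$, instead of with a moving regularized solution. Two of the original conditions on the parameters become unnecessary. The sequence converges strongly to a zero of least norm provided that $\theta_n\downarrow0$, $\sum\lambda_n\theta_n=\infty$, and $\lambda_n^{q-1}/\theta_n$ tends to zero and stays below a constant determined by $E$, $A$ and $x_1$.

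*2020 Mathematics Subject Classification.* 47H05, 47H06, 47J25.

*Key words and phrases.* Maximal monotone operator, accretive operator, $q$-uniformly smooth space, iterative regularization.

## 1. Introduction

Let $H$ be a real Hilbert space. Monotonicity of a mapping $A:H\to H$ means that $\langle x-w,Ax-Aw\rangle\ge0$ for all $x,w\in H$. Gradients of convex functions have this property, so the equation $Ax=0$ covers differentiable convex minimization.

The notion has two counterparts in a smooth real Banach space $E$ with normalized duality mapping $J:E\to E^*$. A mapping $A:E\to E^*$ is *monotone* if
$$\langle x-w,Ax-Aw\rangle\ge0\quad\text{for all }x,w\in E.\tag{1.1}$$
It is *maximal monotone* if, in addition, its graph lies in no larger monotone subset of $E\times E^*$. A mapping $B:E\to E$ is *accretive* if
$$\langle Bx-Bw,J(x-w)\rangle\ge0\quad\text{for all }x,w\in E.\tag{1.2}$$
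By Kato [10], (1.2) is equivalent to requiring $\|x-w\|\le\|x-w+s(Bx-Bw)\|$ for all $x,w\in E$ and $s>0$. A mapping is *bounded* if it takes bounded sets to bounded sets.

Bruck [4] approximated zeros of maximal monotone operators in Hilbert spaces by explicit steps with a vanishing regularization term. Versions for accretive operators in Banach spaces were studied by Reich [12] and by Chidume and Djitte [8], among others. For $A:E\to E^*$, Camara, Sene and Djitte [5] considered the scheme
$$x_1\in E,\qquad x_{n+1}=(1-\lambda_n\theta_n)x_n-\lambda_nJ^{-1}(Ax_n),\quad n\ge1,\tag{1.3}$$
and obtained the following result.

**Theorem CSD** ([5, Theorem 3.2]). *Suppose that the real Banach space $E$ is $q$-uniformly smooth and $p$-uniformly convex, where $p,q>1$. Suppose that $A:E\to E^*$ is bounded and maximal monotone, that $A^{-1}(0)\neq\emptyset$, and that $J^{-1}A$ is accretive. Consider decreasing sequences $\{\lambda_n\},\{\theta_n\}$ in $(0,1)$ with*

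(i) $\theta_n\to0$;

(ii) $\sum\lambda_n\theta_n=\infty$ *and* $\lambda_n^{q-1}=o(\theta_n)$;

(iii) $\displaystyle\limsup_{n\to\infty}\frac{\theta_{n-1}/\theta_n-1}{\lambda_n\theta_n}\le0$ *and* $\sum\lambda_n^q<\infty$.

*Then, for a suitable $\gamma_0>0$, the bound $\lambda_n^{q-1}\le\gamma_0\theta_n$ $(n\ge1)$ implies that (1.3) converges strongly to a zero of $A$.*

Accretivity of $J^{-1}A$ is not mentioned in the abstract of [5]. It is a hypothesis of the theorem proved there, and we keep it.

The proof in [5] follows a pattern that goes back to [4]: the iterate $x_n$ is compared with the solution $y_n$ of $\theta_nJy_n+Ay_n=0$. Convergence of $\{y_n\}$ comes from a resolvent theorem of Takahashi [14]. One step of the iteration is estimated with Xu's inequality [15]. Further estimates account for the move from $y_{n-1}$ to $y_n$, and the resulting recursion is handled with condition (iii) and a lemma of Xu [16].

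For the flow $-\dot x\in Ax+\theta(t)x$ in a Hilbert space, no analogue of (iii) is needed. See Reich [11] for nonincreasing $\theta$, and Cominetti, Peypouquet and Sorin [9] for $\theta$ of bounded variation. Boţ and Nguyen [1] analyse this flow through the residual $Ax+\theta x$, and Chen [6] estimates the residual of the explicit scheme for Lipschitz monotone operators in Hilbert spaces. Theorem CSD, however, has no Lipschitz hypothesis with which to compare $Ax_{n+1}$ and $Ax_n$.

Our aim is to prove Theorem CSD without following either a moving point or a residual. We fix a zero $x^*$ and one nearby point $y$ satisfying $kJ^{-1}Ay=-y$ for some $k\geq1$, and we use
$$V_n=\|x_n-x^*\|+k\theta_n\|x_n-y\|.\tag{1.4}$$
The one-step estimate for each summand contains a term of order $\lambda_n\theta_n$ and of unknown sign. In the sum these two terms almost cancel, so $V_n$ eventually decreases whenever $x_n$ is away from $x^*$. Neither part of (iii) is used, and neither is the monotonicity of $\{\lambda_n\}$.

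The argument uses none of the results from [14, 15, 16] and no lemma of [5]. Apart from basic Banach space geometry, it relies only on the solvability of $Jy+kAy=0$, which is already needed to define the points $y_n$ above.

## 2. Preliminaries

Throughout, $E$ is a uniformly convex real Banach space which is *$q$-uniformly smooth* for some $q>1$. This means that its modulus of smoothness satisfies $\rho_E(\tau)\le c\tau^q$, where we may take $c\ge1$. Written out, the condition is
$$\|u+v\|+\|u-v\|\le2\|u\|+2c\|v\|^q\|u\|^{1-q}\qquad(u,v\in E,\ u\neq0).\tag{2.1}$$

We recall some textbook facts (see, e.g., [7]). The space $E$ is reflexive. If $y_k\rightharpoonup x$ and $\|y_k\|\le\|x\|$, then $y_k\to x$ by uniform convexity. The mapping $J$, defined by $\langle u,Ju\rangle=\|u\|^2=\|Ju\|^2$, is a bijection of $E$ onto $E^*$, and $J(tu)=tJu$ for real $t$.

For $u\ne0$ we write $j(u)=Ju/\|u\|$. Thus $\|j(u)\|=1$ and $\langle u,j(u)\rangle=\|u\|$. We need two standard consequences of (2.1).

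**Lemma 2.1.** *For $u,v\in E$ with $u\neq0$,*
$$\|u-v\|\le\|u\|-\langle v,j(u)\rangle+2c\|v\|^q\|u\|^{1-q}.\tag{2.2}$$
*Moreover, $j$ is uniformly continuous on $\{u:\|u\|\ge\delta\}$ for each $\delta>0$.*

*Proof.* Inserting $\|u+v\|\ge\|u\|+\langle v,j(u)\rangle$ in (2.1) gives (2.2). If $\|u\|,\|u'\|\ge\delta$, then (2.2) and $\|u'-v\|\ge\|u'\|-\langle v,j(u')\rangle$ give
$$\langle v,j(u)-j(u')\rangle\le2\|u-u'\|+2c\delta^{1-q}\|v\|^q.$$
Taking the supremum over $\|v\|=\|u-u'\|^{1/q}$, we get $\|j(u)-j(u')\|\le2(1+c\delta^{1-q})\|u-u'\|^{1-1/q}$. $\square$

We also use the classical range property of maximal monotone mappings.

**Theorem 2.1** (Browder [3], Rockafellar [13]). *If $X$ is a reflexive, smooth and strictly convex real Banach space and $A:X\to X^*$ is maximal monotone, then $J+kA$ is surjective for every $k>0$.*

## 3. Main results

The first lemma supplies the two points in (1.4). Its proof is the usual weak compactness argument for Tikhonov regularization (cf. Browder [2]). A subsequence is all that we need.

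**Lemma 3.1.** *Let $A:E\to E^*$ be maximal monotone with $A^{-1}(0)\ne\emptyset$. Then $A$ has a zero $x^*$ of least norm such that every neighbourhood of $x^*$ contains a point $y$ with $kJ^{-1}Ay=-y$ for some $k\ge1$.*

*Proof.* For $k=1,2,\dots$, Theorem 2.1 gives $y_k$ with $kAy_k=-Jy_k$, that is, $kJ^{-1}Ay_k=-y_k$. For every zero $w$ of $A$,
$$0\le k\langle y_k-w,Ay_k\rangle=\langle w-y_k,Jy_k\rangle\le(\|w\|-\|y_k\|)\|y_k\|,$$
so $\|y_k\|\le\|w\|$. Hence $Ay_k\to0$, and a subsequence of $\{y_k\}$ converges weakly to a point $x^*$ with $\|x^*\|\le\|w\|$ for every zero $w$.

Passing to the limit in $\langle x-y_k,Ax-Ay_k\rangle\ge0$ gives $\langle x-x^*,Ax\rangle\ge0$ for all $x\in E$. By maximality, $Ax^*=0$. We may therefore take $w=x^*$ above. Then $\|y_k\|\le\|x^*\|$, so the subsequence converges strongly. $\square$

**Theorem 3.1.** *Let $E$ be a $q$-uniformly smooth and uniformly convex real Banach space, $q>1$. Let $A:E\to E^*$ be bounded and maximal monotone, with $A^{-1}(0)\neq\emptyset$ and $J^{-1}A$ accretive, and let $x_1\in E$. There is $\gamma_0>0$, depending only on these data, with the following property. If $\{\lambda_n\}$ and $\{\theta_n\}$ are sequences in $(0,1)$ such that*

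(i) *$\{\theta_n\}$ is nonincreasing and $\theta_n\to0$,*

(ii) *$\sum\lambda_n\theta_n=\infty$ and $\lambda_n^{q-1}=o(\theta_n)$,*

*and $\lambda_n^{q-1}\le\gamma_0\theta_n$ for all $n$, then the sequence (1.3) converges strongly to a zero of $A$ of least norm.*

*Proof.* Let $B=J^{-1}A$, take $x^*$ from Lemma 3.1, and set
$$r=1+\|x^*\|+\|x_1-x^*\|,\qquad M=1+\sup_{\|x-x^*\|\le r+1}\big(\|Ax\|+\|x\|\big),\qquad\gamma_0=\frac1{2cM^q}.$$
Write $d_n=\|x_n-x^*\|$, $\alpha_n=\lambda_n\theta_n$ and $e_n=2c(M\lambda_n)^q$. The hypotheses give $e_n\le\alpha_n<1$ and $e_n=o(\alpha_n)$. In particular, $M\lambda_n\le1$ and $\lambda_n\to0$.

Suppose that $d_n\le r+1$. Then $v=x_n-x_{n+1}=\lambda_n(Bx_n+\theta_nx_n)$ has norm at most $M\lambda_n$. Apply (2.2) with $u=x_n-w$, and use (1.2) to replace $Bx_n$ by $Bw$. For every $w\ne x_n$ we obtain
$$\|x_{n+1}-w\|\le\|x_n-w\|-\lambda_n\langle Bw+\theta_nx_n,\,j(x_n-w)\rangle+e_n\|x_n-w\|^{1-q}.\tag{3.1}$$
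For $w=x^*$ and $d_n>0$, this reads
$$d_{n+1}\le d_n-\alpha_nd_n-\alpha_n\langle x^*,j(x_n-x^*)\rangle+e_nd_n^{1-q}.\tag{3.2}$$

**Step 1: $d_n\le r+1$ for all $n$.** We have $d_1\le r$. If $d_n\le r$, then $d_{n+1}\le r+M\lambda_n\le r+1$. If $r<d_n\le r+1$, then $d_n\ge1+\|x^*\|$, so (3.2) gives $d_{n+1}\le d_n-\alpha_n+e_n\le d_n$. The claim follows by induction.

**Step 2: $d_n\to0$.** Fix $\varepsilon>0$. By Lemmas 3.1 and 2.1 we can fix $y$ and $k\geq1$ such that $kBy=-y$, $\|y-x^*\|\le\varepsilon/2$, and
$$\langle y,j(x-y)\rangle-\langle x^*,j(x-x^*)\rangle\le\frac\varepsilon2\qquad\text{whenever }\|x-x^*\|\ge\varepsilon.\tag{3.3}$$
Indeed, the left side is at most $\|y-x^*\|+\|x^*\|\,\|j(x-y)-j(x-x^*)\|$, which tends to zero as $y\to x^*$, uniformly for such $x$. Put
$$V_n=d_n+k\theta_n\|x_n-y\|.$$

Consider first the indices with $d_n\ge\varepsilon$. For these, $\|x_n-y\|\ge\varepsilon/2$. Multiplying (3.1) with $w=y$ by $k\theta_n$ gives
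$$k\theta_n\|x_{n+1}-y\|\le k\theta_n\|x_n-y\|+\alpha_n\langle y,j(x_n-y)\rangle+k\theta_n\big(M\alpha_n+e_n(\varepsilon/2)^{1-q}\big).\tag{3.4}$$
The last terms of (3.2) and (3.4) are $o(\alpha_n)$. Adding the two inequalities, and using $\theta_{n+1}\le\theta_n$ and (3.3), we get
$$V_{n+1}\le V_n-\alpha_nd_n+\frac\varepsilon2\alpha_n+o(\alpha_n)\le V_n-\frac\varepsilon2\alpha_n+o(\alpha_n).$$

For the indices with $d_n<\varepsilon$, Step 1 gives
$$V_{n+1}\le\varepsilon+M\lambda_n+k\theta_{n+1}\|x_{n+1}-y\|=\varepsilon+o(1).$$

Consequently, for all sufficiently large $n$,
$$V_{n+1}\le\max\Big\{2\varepsilon,\ V_n-\frac\varepsilon4\alpha_n\Big\}.$$
Since $\sum\alpha_n=\infty$, this forces $V_n\le2\varepsilon$ for some such $n$, and then for all later $n$. Hence $\limsup d_n\le2\varepsilon$. As $\varepsilon$ was arbitrary, $x_n\to x^*$. $\square$

A $p$-uniformly convex space is uniformly convex, so Theorem 3.1 contains Theorem CSD.

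**Remark 3.1.** Step 1 is a variant of the induction in [5], and the distinction between iterates inside and outside a small ball is a familiar device from subgradient methods. The ingredient that we have not found in earlier work is the function (1.4), with the cancellation (3.3).

**Remark 3.2.** Theorem 3.1 applies to $\lambda_n=\kappa(n+1)^{-a}$ and $\theta_n=(n+1)^{-b}$ whenever
$$0<b<(q-1)a,\qquad a+b\le1,\qquad0<\kappa\le\gamma_0^{1/(q-1)}.$$
Condition (iii) of Theorem CSD would also require $a>1/q$ and $a+b<1$.

**Remark 3.3.** In Theorem 3.1, the assumption $\lambda_n^{q-1}=o(\theta_n)$ may be replaced by $\sum\lambda_n^q<\infty$. To see this, add $(1+k)(\varepsilon/2)^{1-q}\sum_{m\ge n}e_m$ to $V_n$. This quantity tends to zero, and its decrement absorbs the terms containing $e_n$ in (3.2) and (3.4). The rest of the proof is unchanged.

For Lebesgue spaces the result takes the following form.

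**Corollary 3.1.** *Let $E=L_p$, $1<p<\infty$, and $q=\min\{p,2\}$. Let $A:E\to E^*$ be bounded and maximal monotone, with $A^{-1}(0)\ne\emptyset$ and $J^{-1}A$ accretive. For each $x_1\in E$ there is $\gamma_0>0$ such that (1.3) converges strongly to a zero of $A$ of least norm whenever $\lambda_n,\theta_n\in(0,1)$ satisfy (i) and (ii) of Theorem 3.1 and $\lambda_n^{q-1}\le\gamma_0\theta_n$ for all $n$.*

*Proof.* The space $L_p$ is uniformly convex and $\min\{p,2\}$-uniformly smooth, so Theorem 3.1 applies. $\square$

## 4. An application to a maximal monotone mapping in $L_{3/2}$

Let $E=L_{3/2}([0,1])$, fix $f\in E$, and define
$$Ax=J\big(\min\{x-f,0\}\big).$$
This bounded mapping is the derivative of the continuous convex function $x\mapsto\frac12\|\min\{x-f,0\}\|^2$, so it is maximal monotone. The mapping $J^{-1}A$ acts pointwise by nondecreasing functions, and $J(x-w)$ has the same sign as $x-w$ almost everywhere. Hence $J^{-1}A$ is accretive. The zeros of $A$ are the functions $x\ge f$, and the one of least norm is $\max\{f,0\}$.

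Given $x_1\in E$, take
$$\lambda_n=\kappa(n+1)^{-5/6},\qquad\theta_n=(n+1)^{-1/6},\qquad0<\kappa\le\gamma_0^2.$$
By Remark 3.2, $x_n\to\max\{f,0\}$ in $E$. These parameters are not covered by Theorem CSD, because the quotient in its condition (iii) tends to $1/(6\kappa)>0$.

## References

[1] Boţ, R. I.; Nguyen, D.-K. Tikhonov regularization of monotone operator flows not only ensures strong convergence of the trajectories but also speeds up the vanishing of the residuals. arXiv:2406.00852.

[2] Browder, F. E. Existence and approximation of solutions of nonlinear variational inequalities. *Proc. Nat. Acad. Sci. U.S.A.* **56** (1966), 1080–1086.

[3] Browder, F. E. Nonlinear maximal monotone operators in Banach space. *Math. Ann.* **175** (1968), 89–113.

[4] Bruck, R. E. A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space. *J. Math. Anal. Appl.* **48** (1974), 114–126.

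[5] Camara, B.; Sene, M.; Djitte, N. A new Mann-type iterative algorithm for maximal monotone mappings in classical Banach spaces. *Creat. Math. Inform.* **34** (2025), no. 2, 261–275.

[6] Chen, Z. A unifying view of anchoring via operator-side Tikhonov regularization. arXiv:2605.30905.

[7] Chidume, C. E. *Geometric Properties of Banach Spaces and Nonlinear Iterations.* Lecture Notes in Math., 1965. Springer, London, 2009.

[8] Chidume, C. E.; Djitte, N. Strong convergence theorems for zeros of bounded maximal monotone nonlinear operators. *Abstr. Appl. Anal.* **2012**, Art. ID 681348, 19 pp.

[9] Cominetti, R.; Peypouquet, J.; Sorin, S. Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization. *J. Differential Equations* **245** (2008), 3753–3763.

[10] Kato, T. Nonlinear semigroups and evolution equations. *J. Math. Soc. Japan* **19** (1967), 508–520.

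[11] Reich, S. Nonlinear evolution equations and nonlinear ergodic theorems. *Nonlinear Anal.* **1** (1976/77), 319–330.

[12] Reich, S. Constructive techniques for accretive and monotone operators. In *Applied Nonlinear Analysis*, Academic Press, New York, 1979, 335–345.

[13] Rockafellar, R. T. On the maximality of sums of nonlinear monotone operators. *Trans. Amer. Math. Soc.* **149** (1970), 75–88.

[14] Takahashi, W. Proximal point algorithms and four resolvents of nonlinear operators of monotone type in Banach spaces. *Taiwanese J. Math.* **12** (2008), no. 8, 1883–1910.

[15] Xu, H. K. Inequalities in Banach spaces with applications. *Nonlinear Anal.* **16** (1991), 1127–1138.

[16] Xu, H. K. Iterative algorithms for nonlinear operators. *J. London Math. Soc.* **66** (2002), 240–256.
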